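# Design-based coverage of kernel density confidence bands with complex survey data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buskirk and Lohr (2005) proved that the sample weighted kernel density estimator is asymptotically normal at a single point when primary units are drawn with replacement. We give limit theorems, at a point and uniformly over an interval, that do not prescribe how the sample is selected. We assume that the population is generated by independent clusters with bounded, locally Lipschitz densities, that the design is noninformative, and that the weights and bandwidth satisfy conditions on size and balance. The uniform results also require a Lipschitz kernel with compact support. Under these assumptions, a simultaneous band that uses no joint inclusion probabilities has asymptotically correct model-based and combined coverage. We find the asymptotic variance, over populations, of its design-based coverage. That coverage tends to the nominal level in model probability if and only if $\int E\,b^{1-|\rho(x)|}\,dx\to0$, where $b$ is the bandwidth and $\rho(x)$ measures the overlap of two independent samples. Design-based normality at $x$, in the same sense, holds if and only if $E\rho(x)^2\to0$. The band can therefore be valid when the pointwise intervals are not.

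*MSC:* primary 62D05; secondary 62G07; 62G15; 60G70

*Keywords:* Sampling weights; Simultaneous confidence bands; Superpopulation models; Systematic sampling; Hüsler–Reiss distribution

## 1. Introduction

A kernel density estimate is usually read as a whole curve, for evidence of skewness or of a second mode. Such a reading calls for a confidence band that holds at all points at once. For independent and identically distributed observations, Bickel and Rosenblatt (1973) obtained one by proving a Gumbel limit for the largest standardized deviation of

$$\hat f_{\rm iid}(x)=(nb)^{-1}\sum_{j=1}^nK[(x-Y_j)/b].\tag{1}$$

Survey data are stratified, clustered and unequally weighted. Buskirk (1998) and Bellhouse and Stafford (1999) inserted the sampling weights into (1), and Buskirk and Lohr (2005) developed the asymptotic theory of the resulting estimator. Their Theorems 6 and 7 establish its normality at one point. In those theorems the primary sampling units (psu's) have bounded size and are drawn with replacement, the sampling fractions stay away from zero, and $Nb^2\to\infty$, where $N$ is the number of psu's. They also indicate an extension to sampling without replacement when every stratum is large. The bands in their applications are pointwise.

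Coverage has three meanings in a survey. Model-based coverage holds the sample fixed and averages over populations. Design-based coverage holds the population fixed and averages over samples. Combined coverage averages over both. When a model generates the population, design-based coverage is thus a random variable whose mean is the combined coverage. Since a survey is taken from only one population, it matters whether this random variable is close to its mean.

Later work on survey density estimation has treated auxiliary information (Mostafa and Ahmad, 2019), informative selection (Bonnéry et al., 2017) and $L_1$ consistency (Kepplinger and Vidyashankar, 2025). Design-based central limit theorems for totals are available for particular families of designs, including two-stage designs with a high-entropy first stage (Chauvet and Vallée, 2020) and strongly Rayleigh designs (Sinai et al., 2026). Chen (2026) showed that first- and second-order inclusion probabilities cannot guarantee such a theorem for a given fixed population. The functional limit theorems of Cardot et al. (2013), Boistard et al. (2017) and Han and Wellner (2021) concern processes with a tight limit, which the standardized kernel process does not have. We know of no earlier proof of simultaneous coverage for the weighted density estimator under general complex designs.

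In this paper, under the model and weight conditions of Section 3.1, we characterize the designs for which design-based inference about the density is valid. The main result, Theorem 2, gives the asymptotic mean and variance of the design-based coverage of a simultaneous band, and hence a necessary and sufficient condition for its validity. Theorem 1 is the pointwise counterpart. Sampling may be without replacement or systematic, sampling fractions may vanish, and psu's may grow. Our design-based statements hold in model probability, that is, for all populations outside a set whose probability tends to zero. They do not contain results such as Theorem 6 of Buskirk and Lohr, which concern a prescribed sequence of populations.

Several ideas are borrowed. Studying a conditional distribution through two independent copies is due to Hoeffding (1952). The criterion in Theorem 1 parallels that of Diaconis and Freedman (1984) for random projections, whose necessity was proved by Dümbgen and Del Conte-Zerial (2013). The logarithmic scale in Theorem 2 was identified by Hüsler and Reiss (1989) for maxima of correlated normal pairs; Hashorva and Weng (2013) treated stationary sequences. High-dimensional Gaussian approximation was applied to density bands by Chernozhukov et al. (2014). That clustering drops out of the leading variance term was observed by Buskirk and Lohr.

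Section 2 defines the estimator and the overlap, and Section 3 states the limit theorems. Section 4 discusses bandwidths, and Section 5 applies the results to specific designs. Proofs are in the appendix.

## 2. The sample weighted kernel density estimator

The population $\mathcal U=\{1,\dots,Q\}$ is divided into psu's $\mathcal U_1,\dots,\mathcal U_N$. We describe the design only through the distribution of the weight vector $w=(w_1,\dots,w_Q)$, so strata and later stages need no notation. The weights are nonnegative, and $w_j=0$ if unit $j$ is not sampled. Let $\hat Q=\sum_jw_j$ and $v_j=w_j/\hat Q$. We assume that $\hat Q>0$ with probability tending to one.

Frame variables are regarded as fixed. Unit $j$ carries a random variable $Y_j$ with its own density $f_j$. Write $\mathbf Y=(Y_1,\dots,Y_Q)$ and $f=Q^{-1}\sum_jf_j$. The subscripts $D$ and $M$ refer to the design and the model. With $K_b(y)=b^{-1}K(y/b)$, the estimator and its census version are

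$$\hat f_{\mathcal S}(x)=\sum_jv_jK_b(x-Y_j),\qquad \hat f_{\mathcal U}(x)=Q^{-1}\sum_jK_b(x-Y_j).$$

We treat two targets together, indexed by $\theta\in\{0,1\}$. The finite population target is $g_1=\hat f_{\mathcal U}$, and the superpopulation target is $g_0=K_b*f$. Put $a_j=v_j-\theta/Q$. Then

$$\hat f_{\mathcal S}(x)-g_\theta(x)=\sum_ja_j\{K_b(x-Y_j)-K_b*f_j(x)\}+\Delta(x),\tag{2}$$

where

$$\Delta(x)=\sum_j(v_j-Q^{-1})\,K_b*f_j(x)$$

is the imbalance of the sample. Define

$$\hat\sigma^2(x)=\sum_jv_ja_jK_b^2(x-Y_j),\qquad S(x)=\frac{\hat f_{\mathcal S}(x)-g_\theta(x)}{\hat\sigma(x)},\tag{3}$$

with $S(x)=\infty$ if $\hat\sigma^2(x)\le0$. The standard error uses only the sampled values, their weights and, when $\theta=1$, the population size.

Let $w'$ be an independent copy of $w$. A prime always marks a quantity computed from $w'$ and the same population. Let $n$ be a nonrandom number, which in applications is of the order of the number of sampled observation units. Set

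$$H(x)=n\sum_ja_j^2f_j(x),\qquad H^\times(x)=n\sum_ja_ja_j'f_j(x).$$

The *overlap* of the two samples is

$$\rho(x)=\frac{H^\times(x)}{\{H(x)H'(x)\}^{1/2}},\tag{4}$$

taken to be zero when undefined. If all $f_j(x)$ are equal and positive, it reduces to

$$\rho_0=\sum_ja_ja_j'\Big/\Big(\sum_ja_j^2\sum_ja_j'^2\Big)^{1/2}.$$

For $\theta=0$ and a fixed-size design with equal weights, $\rho_0$ is the fraction of the first sample that also belongs to the second. The second sample is a theoretical device and is never drawn.

## 3. Asymptotic properties and inference

We consider a sequence of populations and designs indexed by $t$, with $n\to\infty$ and $b\to0$ as $t\to\infty$. The index is suppressed. Fix $\theta$ and a compact interval $J$. Write $\ell=\log(1/b)$ and $R(h)=\int h^2$. A dot denotes a derivative, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

### 3.1. Regularity conditions

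The conditions on the kernel and the model are as follows, with $G$ a constant.

- (K1) $K$ is bounded and integrable, and $\int K=1$.
- (K2) $K$ is Lipschitz and vanishes outside $[-1,1]$.
- (M1) The vectors $(Y_j:j\in\mathcal U_i)$, $i=1,\dots,N$, are independent of each other and of $w$.
- (M2) Each $f_j$ is at most $G$. Any two distinct variables in the same psu have a joint density that is at most $G$.
- (M3) Each $f_j$ is Lipschitz with constant $G$ on a fixed open interval containing $J$.

For the design, let

$$A_i=\sum_{j\in\mathcal U_i}(v_j+Q^{-1}),\qquad \delta=(n/b)^{1/2}\max_iA_i,\qquad \gamma=nb\sum_iA_i^2 .$$

- (C1) $n\sum_jv_j^2$ and $1/\inf_JH$ are bounded in design probability.
- (C2) $\delta^2\log^5n$, $\gamma\log^2n$ and $(nb\ell)^{1/2}\sup_J|\Delta|$ tend to zero in design probability.

For inference at a single point $x$, the logarithms are not needed.

- (C2\*) $\delta$, $\gamma$ and $(nb)^{1/2}\Delta(x)$ tend to zero in design probability.

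Condition (C1) says that the effective sample size has order $n$ and that the variance does not degenerate. The quantities $\delta$ and $\gamma$ limit the share of any one psu: if $\max_iA_i\le d/n$, then $\delta^2\le d^2/(nb)$ and $\gamma\le2db$. The imbalance $\Delta$ is zero when the densities are constant within strata and the $v_j$ reproduce the stratum shares of the population. Otherwise an imbalance of order $n^{-1/2}$ is small enough. None of the conditions requires high entropy, negative dependence or positive joint inclusion probabilities.

### 3.2. Asymptotic normality

**Theorem 1.** *Let $J=\{x\}$, and assume (K1), (M1)–(M3), (C1) and (C2\*).*

*(i) $\sup_z|P_M(S(x)\le z\mid w)-\Phi(z)|\to0$ in design probability. In particular, $S(x)$ is asymptotically standard normal under the combined distribution.*

*(ii) $\sup_z|P_D(S(x)\le z\mid\mathbf Y)-\Phi(z)|\to0$ in model probability if and only if $E_D\,\rho(x)^2\to0$.*

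Part (i), with $\theta=0$, is a studentized version of the combined limit theorem of Buskirk and Lohr (2005, Theorem 7), without the restriction to sampling with replacement. Part (ii) shows that design-based normality requires two independent samples to be asymptotically orthogonal.

### 3.3. Simultaneous confidence bands

Now let $J$ have length $|J|>0$. For $0<\alpha<1$ put

$$\tau=-\log(1-\alpha),\qquad \kappa=\frac1\pi\Big\{\frac{R(\dot K)}{R(K)}\Big\}^{1/2},\qquad u_\alpha=\Big\{2\log\frac{\kappa|J|}{b\tau}\Big\}^{1/2}.$$

The band $\hat f_{\mathcal S}(x)\pm u_\alpha\hat\sigma(x)$, $x\in J$, has design-based coverage

$$\Pi_\alpha=P_D\Big(\sup_J|S|\le u_\alpha\Bigm|\mathbf Y\Big)$$

for $g_\theta$. Its variation over populations is governed by

$$\chi=\frac1{|J|}\int_J2\bar\Phi\Big(\sqrt{\ell\,(1-|\rho(x)|)}\Big)\,dx\in[0,1].\tag{5}$$

**Theorem 2.** *Assume (K1), (K2), (M1)–(M3), (C1) and (C2).*

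*(i) For each $\alpha$, $P_M(\sup_J|S|\le u_\alpha\mid w)\to1-\alpha$ in design probability. Hence $E_M\Pi_\alpha\to1-\alpha$.*

*(ii) For each $\alpha$,*

$$V_M(\Pi_\alpha)=(1-\alpha)^2\big\{E_D[(1-\alpha)^{-\chi}]-1\big\}+o(1).\tag{6}$$

*(iii) The following are equivalent.*

- *(a) For every $\alpha$, $\Pi_\alpha\to1-\alpha$ in model probability.*
- *(b) For some $\alpha$, $P_M(\Pi_\alpha<1-\alpha-\varepsilon)\to0$ for every $\varepsilon>0$.*
- *(c) The design satisfies*

$$\int_JE_D\big[b^{\,1-|\rho(x)|}\big]\,dx\to0.\tag{7}$$

Statement (a) says that, for typical populations, the design distribution of $\frac12\sup_JS^2-\log(\kappa|J|/b)$ tends to the standard Gumbel law. By (b), a design that violates (7) does not merely make the band conservative. Along a subsequence, the band undercovers by a fixed margin for a fixed positive proportion of populations.

Condition (7) is much weaker than orthogonality. It holds, for instance, whenever $|\rho|$ stays below a constant less than one. When the densities are comparable, it does not involve the model.

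**Corollary 1.** *Assume the conditions of Theorem 2, and suppose that $f_j\ge c$ on $J$ for all $j$ and some constant $c>0$. Then (7) holds if and only if $(1-|\rho_0|)\log(1/b)\to\infty$ in design probability.*

## 4. Bandwidths

If $\max_iA_i=O(1/n)$, the requirements on $\delta$ and $\gamma$ reduce to $b\to0$ and $nb\to\infty$ in Theorem 1. In Theorem 2 they reduce to $b\log^2n\to0$ and $nb/\log^5n\to\infty$. Subject to the other conditions, every bandwidth $b=n^{-\beta}$ with $0<\beta<1$ is then allowed. The condition $Nb^2\to\infty$ of Buskirk and Lohr, together with their lower bound on the sampling fractions, corresponds to $\beta<1/2$.

For inference about $f$ itself, take $\theta=0$. Replacing $g_0$ by $f$ adds $K_b*f-f$ to the last term of (2). Theorem 2 therefore remains true for the target $f$ if $\sup_J|K_b*f-f|=o\{(nb\ell)^{-1/2}\}$. For a symmetric kernel and a second derivative of $f$ that is bounded near $J$ uniformly in $t$, it suffices that $nb^5\ell\to0$. Kernels of higher order may also be used, since $K$ need not be nonnegative.

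## 5. Applications

### 5.1. Stratified multistage designs

The following condition involves only the range of the weights and their first two moments.

(C3) $E_Dw_j=1$ for all $j$, and there are constants $c,C>0$ and numbers $d=d(t)\ge1$ such that:

1. $f\ge c$ on $J$, and every nonzero weight satisfies $\max(1+c,\,cQ/n)\le w_j\le CQ/n$;
2. $\sum_{j\in\mathcal U_i}(w_j+1)\le dQ/n$ for every $i$;
3. $V_D(\sum_jw_jy_j)\le d(Q/n)\sum_jy_j^2$ for all real $y_1,\dots,y_Q$;
4. $db\log^2n\to0$ and $d^2\log^5n/(nb)\to0$.

**Theorem 3.** *Assume (K1), (K2), (M1)–(M3) and (C3), with $|J|>0$. Then (C1), (C2) and (7) hold for both targets, so that $\Pi_\alpha\to1-\alpha$ in model probability. At each $x\in J$, the design-based normality in Theorem 1(ii) holds for $\theta=1$. For $\theta=0$ it holds if and only if $n/Q\to0$.*

Item 3 follows from item 2, with $d$ doubled, whenever weights in different psu's are nonpositively correlated. Indeed, for $y\ge0$, the Cauchy–Schwarz inequality gives

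$$V_D\Big(\sum_jw_jy_j\Big)\le\sum_iE_D\Big(\sum_{j\in\mathcal U_i}w_jy_j\Big)^2\le d\,\frac Qn\sum_jy_j^2,$$

and a general $y$ can be split into its positive and negative parts. Subject to items 1, 2 and 4, Theorem 3 thus covers Horvitz–Thompson weights under any first-stage design with $\pi_{ik}\le\pi_i\pi_k$, followed by any independent subsampling within psu's.

### 5.2. Designs near the boundary of validity

In the next three examples each psu is a single unit, and all units have one fixed bounded density that is positive and Lipschitz near $J$. The kernel satisfies (K1) and (K2), $b\log^2n\to0$, and $nb/\log^5n\to\infty$. Then $\Delta=0$ and $\rho=\rho_0$, and (C1) and (C2) are immediate.

**Example 1.** Take a 1-in-$k$ systematic sample, with $Q=nk$, $k\ge2$ and $\theta=1$. The overlap is $1$ with probability $1/k$ and $-1/(k-1)$ otherwise. Both design-based normality and design-based validity of the band hold if and only if $k\to\infty$, however slowly. For fixed $k\ge3$, (6) gives $V_M(\Pi_\alpha)\to\alpha(1-\alpha)/k$.

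**Example 2.** Take a simple random sample of size $n$ without replacement, with $\theta=0$. The overlap has mean $n/Q$ and variance at most $1/n$. Design-based normality holds if and only if $n/Q\to0$, whereas the band is valid if and only if

$$(1-n/Q)\log(1/b)\to\infty .$$

If this product tends to $\lambda<\infty$, then

$$V_M(\Pi_\alpha)\to(1-\alpha)^2\big\{(1-\alpha)^{-2\bar\Phi(\sqrt\lambda)}-1\big\}.$$

**Example 3.** Let $Q=2n$, $\theta=1$ and $w_j=1+(-1)^js\,\eta_j$, where $s$ is a fair sign independent of the signs $\eta_j$. In design A, the $\eta_j$ are independent with mean $2^{-1/2}$. In design B, they all equal $1$ with probability $1/2$ and are otherwise independent fair signs. Both designs have $E\eta_j\eta_k=1/2$ for $j\ne k$, so their first- and second-order inclusion probabilities agree.

Under A, $|\rho|\to1/2$ in probability, so the band is valid although design-based normality fails at every point. Under B, $|\rho|=1$ with probability at least $1/4$, so the band is not valid. Inclusion probabilities of the first two orders therefore do not determine whether (7) holds.

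## 6. Discussion

Under the conditions of Section 3.1, model-based and combined inference for a density need no further restriction on the design. Design-based inference depends on the overlap of two independent samples. Pointwise normality requires them to be nearly orthogonal, while the band requires only that they not be nearly collinear. The reason is that high excursions of two Gaussian processes rarely coincide unless their correlation is within order $1/\log(1/b)$ of $\pm1$.

The results have limitations. They assume a noninformative design and an interval away from any discontinuity of the densities. The factor $\log^5n$ comes from the Gaussian approximation, and we do not claim that it is necessary. Finally, (3) omits within-psu covariances, whose relative size is $O(\gamma)$ and may be appreciable in a small, heavily clustered sample.

## Appendix. Proofs

We use three published results.

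**(R1)** Let $\xi_1,\dots,\xi_q$ be independent centered vectors in $\mathbb R^p$, $p,q\ge2$, with coordinates bounded by $\delta_0$. Suppose that every coordinate of $\sum_k\xi_k$ has variance in $[1/2,2]$. Let $\xi$ be centered Gaussian, with covariance matrix within $\eta$ of that of $\sum_k\xi_k$ in every entry. Then, for every closed rectangle $A$,

$$\Big|P\Big(\sum_k\xi_k\in A\Big)-P(\xi\in A)\Big|\le C\big[\{\delta_0^2\log^5(pq)\}^{1/4}+\eta^{1/2}\log p\big],$$

where $C$ is absolute. This combines Theorem 3.1 (with $X_k=q^{1/2}\xi_k$ and $B_q=2q^{1/2}\delta_0$) and Proposition 3.2 in the arXiv version of Chernozhukov et al. (2023). Both originate in Chernozhukov et al. (2022).

**(R2)** Let $\zeta$ be a continuous centered stationary Gaussian process whose covariance satisfies $r(s)=1-\lambda_2s^2/2+o(s^2)$, $\lambda_2>0$, and $r(s)<1$ for $s\ne0$. For fixed $L>0$, as $u\to\infty$,

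$$P\Big(\max_{[0,L]}\zeta>u\Big)\sim L\lambda_2^{1/2}(2\pi)^{-1}e^{-u^2/2}.$$

This is a case of Pickands' theorem (Leadbetter et al., 1983, Theorem 12.2.9).

**(R3)** If a centered Gaussian process $X$ is almost surely bounded and has variances at most $\sigma^2$, then $E\sup X<\infty$ and $P(\sup X>E\sup X+z)\le e^{-z^2/(2\sigma^2)}$ for $z>0$ (Adler and Taylor, 2007, Theorem 2.1.1).

**Reduction to fixed weights.** Given $\varepsilon>0$, the design conditions provide a constant $c>0$, a sequence $\eta_t\to0$, and sets $\mathcal G_t$ of weight vectors with $P_D(\mathcal G_t)\ge1-\varepsilon$ for large $t$. On $\mathcal G_t$ we have $n\sum v_j^2\le1/c$ and $\inf_JH\ge c$, and the three quantities in (C2), or in (C2\*), are at most $\eta_t$ in absolute value.

Call a nonrandom sequence of pairs $(w,w')\in\mathcal G_t\times\mathcal G_t$ *regular*. A limit that holds along every regular sequence holds uniformly on $\mathcal G_t\times\mathcal G_t$. Since $\varepsilon$ is arbitrary, it then holds in design probability. In Lemmas 1 and 3 a regular sequence is fixed, and probabilities concerning the data refer to the model. Constants $C$ do not depend on $t$, $j$, $x$ or $y$.

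We have $\sum v_j^2\ge1/Q$ and $\sum A_i=2$, and also

$$c/(Gn)\le\sum_j a_j^2\le\sum_i A_i^2\le2\max_iA_i .$$

It follows that

$$n/Q\le C,\qquad n\sum_j(v_j^2+a_j^2)\le C,\qquad b\le C\gamma,\qquad (nb)^{-1/2}\le C\delta.\tag{A.1}$$

Thus $nb\to\infty$, and eventually $1/b\le n$ and $\ell\le\log n$. Under (C2), $b\log^2n\to0$ and $nb/\log^5n\to\infty$. By (M2), (M3) and (A.1), the functions $H$, $H'$, $H^\times$ and $\rho$ are bounded and Lipschitz on $J$, uniformly in $t$.

Write $R=R(K)$ and $r(s)=R^{-1}\int K(z)K(z+s)\,dz$, and define

$$T(x)=\Big\{\frac{nb}{RH(x)}\Big\}^{1/2}\sum_ja_j\{K_b(x-Y_j)-K_b*f_j(x)\},\qquad V(x)=\frac{nb}R\hat\sigma^2(x).$$

When $V>0$, (2) gives

$$S=\big[T+\{nb/(RH)\}^{1/2}\Delta\big](H/V)^{1/2}.\tag{A.2}$$

The contribution of any one psu to $T(x)$ is bounded by $C(n/b)^{1/2}A_i\le C\delta$.

**Lemma 1.** *(a) Under the conditions of Theorem 1, $T(x)$ and $T'(x)$ have variances $1+o(1)$ and covariance $\rho(x)+o(1)$, and $V(x)/H(x)\to1$ in probability.*

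*(b) Under the conditions of Theorem 2, uniformly in $x,y\in J$,*

$$\operatorname{Cov}\{T(x),T'(y)\}=\rho(x)\,r\{(x-y)/b\}+O(\gamma+\gamma').$$

*The same holds for $(T,T)$ and $(T',T')$ with $\rho$ replaced by $1$. Moreover, $\sup_J|V/H-1|=o_P(1/\ell)$.*

**Proof.** We begin with (b). By (M2), $E|K_b(x-Y_j)|\le C$, and $E|K_b(x-Y_j)K_b(y-Y_k)|\le C$ for $j\ne k$ in the same psu. Hence

$$\operatorname{Cov}\Big\{\sum_ja_jK_b(x-Y_j),\sum_ja_j'K_b(y-Y_j)\Big\}=\sum_ja_ja_j'E[K_b(x-Y_j)K_b(y-Y_j)]+O\Big(\sum_iA_iA_i'\Big).$$

The remainder, multiplied by $nb$, is $O(\gamma+\gamma')$. By (K2) and (M3),

$$\begin{aligned}bE[K_b(x-Y_j)K_b(y-Y_j)]&=R\,r\{(x-y)/b\}f_j(x)+O(b),\\ K_b*f_j(x)&=f_j(x)+O(b).\end{aligned}\tag{A.3}$$

If $|x-y|\ge2b$, the term containing $r$ vanishes. Otherwise $H'(y)=H'(x)+O(b)$. With (A.1), this gives the covariance formula. Taking $w'=w$ gives the formula for $(T,T)$, and $(T',T')$ is treated in the same way.

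For both values of $\theta$ we have $v_ja_j=a_j^2+\theta(v_j-Q^{-1})/Q$. So, by (A.1) and (A.3),

$$EV(x)=H(x)+\theta\frac nQ\sum_j(v_j-Q^{-1})f_j(x)+O(b)=H(x)+O(|\Delta(x)|+b).$$

The error is $o(1/\ell)$ uniformly on $J$, because $nb\ge\ell$ eventually and $b\ell\to0$.

Write $V=\sum_iV_i$ as a sum over psu's. Then $|V_i|\le C(n/b)A_i^2\le C\delta^2$ and $\sum_iE|V_i|\le C$, so $\sum_iEV_i^2\le C\delta^2$. Take a grid in $J$ with mesh at most $n^{-3}$ and $O(n^3)$ points. Bernstein's inequality and a union bound show that the maximum of $|V-EV|$ over the grid is $O_P(\delta\sqrt{\log n})=o_P(1/\ell)$. Both $V$ and $EV$ have Lipschitz constant at most $Cb^{-2}\le Cn^2$, so the bound extends to $J$. This proves (b).

Under the conditions of (a), dominated convergence gives (A.3) for $y=x$, with $o(1)$ in place of $O(b)$, uniformly in $j$. The same calculations apply, with Chebyshev's inequality in place of Bernstein's. □

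**Proof of Theorem 1.** Let $(Z,Z')$ be standard bivariate normal with correlation $\rho(x)$. Along a regular sequence, $(T(x),T'(x))$ is a sum of independent centered vectors bounded by $C(\delta+\delta')\to0$. Apply Lindeberg's theorem along subsequences on which $\rho(x)$ converges, and use Lemma 1(a) and (A.2). For any intervals $I_1$ and $I_2$, this gives

$$P_M(S(x)\in I_1,\ S'(x)\in I_2\mid w,w')-P(Z\in I_1,\ Z'\in I_2)\to0 .$$

Part (i) follows, with uniformity in $z$ supplied by monotonicity and the continuity of $\Phi$.

For an interval $I$, let $\Pi=P_D(S(x)\in I\mid\mathbf Y)$. By (M1) and Fubini's theorem,

$$E_M\Pi^2=E_DP_M(S(x)\in I,\ S'(x)\in I\mid w,w').$$

Consequently $E_M\Pi\to P(Z\in I)$ and

$$V_M(\Pi)=E_D\operatorname{Cov}(1\{Z\in I\},1\{Z'\in I\})+o(1),$$

where the covariance is computed for fixed $\rho(x)$. If $E_D\rho(x)^2\to0$, this variance tends to zero for every $I$, which proves sufficiency.

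For necessity take $I=[-1,1]$. Expand its indicator in orthonormal Hermite polynomials, with coefficients $c_k$. The odd coefficients vanish and $c_2=-\sqrt2\,\dot\Phi(1)\ne0$. The covariance therefore equals $\sum_{k\ge1}c_{2k}^2\rho(x)^{2k}\ge c_2^2\rho(x)^2$. Design-based normality makes $V_M(\Pi)\to0$, and so $E_D\rho(x)^2\to0$. □

From now on (K2) holds. Let $B$ and $B^\circ$ be independent two-sided Brownian motions, and put

$$\zeta(s)=R^{-1/2}\int K(s-z)\,dB(z),\qquad \zeta^\circ(s)=R^{-1/2}\int K(s-z)\,dB^\circ(z).$$

These stationary processes have covariance $r$. They have absolutely continuous versions, with $E\dot\zeta(s)^2=\lambda_2=R(\dot K)/R$, and $r(s)=1-\lambda_2s^2/2+o(s^2)$. Also $|r(s)|<1$ for $s\ne0$, since a nonzero function with compact support is not a multiple of its own translate.

**Lemma 2.** *Fix $L>0$. For $|\varrho|\le1$, let $X$ and $X'$ be the maxima over $[0,L]$ of $|\zeta|$ and $|\varrho\zeta+(1-\varrho^2)^{1/2}\zeta^\circ|$. As $u\to\infty$,*

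$$p_L(u):=P(X>u)\sim L\kappa e^{-u^2/2},$$

$$\sup_{|\varrho|\le1}\Big|P(X'>u\mid X>u)-2\bar\Phi\Big(u\sqrt{(1-|\varrho|)/2}\Big)\Big|\to0 .$$

**Proof.** The variable $X$ is the maximum of $e\zeta(s)$ over $(s,e)\in[0,L]\times\{-1,1\}$. Fix $\eta>0$. Call two points $(s_1,e_1)$ and $(s_2,e_2)$ *far apart* if $e_1\ne e_2$ or $|s_1-s_2|\ge\eta$. The correlation at such points is at most some $r_\eta<1$.

Let $F$ be the event that $e\zeta(s)$ exceeds $u-1$ at two points that are far apart. Applying (R3) to $e_1\zeta(s_1)+e_2\zeta(s_2)$ gives

$$P(F)\le\exp\Big\{-\frac{(2u-C)^2}{4(1+r_\eta)}\Big\}=o(e^{-u^2/2}).$$

The event $F$ contains $\{\max\zeta>u,\ \min\zeta<-u\}$, so (R2) yields the first assertion. It follows that $P(F\mid X>u)\to0$. It also follows that, given $X>u$, the overshoot $\mathcal E_u=u(X-u)$ converges in distribution to a standard exponential variable $\mathcal E$.

By symmetry take $\varrho\ge0$. To prove uniformity it suffices to consider sequences $(u,\varrho)$ along which

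$$\lambda_u=u^2(1-\varrho)/2\to\lambda\in[0,\infty].$$

Put $h=(1-\varrho^2)^{1/2}$ and $X^\circ=\max_{[0,L]}|\zeta^\circ|$. Then $uh\le2\sqrt{\lambda_u}$ and $u(\varrho X-u)=\varrho\mathcal E_u-2\lambda_u$. We work conditionally on $X>u$, which leaves the law of $\zeta^\circ$ unchanged.

Suppose that $\lambda=\infty$. Since $X'\le\varrho X+hX^\circ$, the event $X'>u$ implies $2\sqrt{\lambda_u}X^\circ+\mathcal E_u>2\lambda_u$. Its probability tends to $0=2\bar\Phi(\infty)$.

Suppose that $\lambda<\infty$, so that $\varrho\to1$ and $uh\to2\sqrt\lambda$. Let $(s_*,e_*)$ be a maximizer of $e\zeta(s)$, chosen measurably from $\zeta$. Then $Z=e_*\zeta^\circ(s_*)$ is standard normal and independent of $\zeta$. With probability tending to one, $F$ does not occur and $2hX^\circ<\varrho$. In that case, at any point far from $(s_*,e_*)$,

$$e\{\varrho\zeta(s)+h\zeta^\circ(s)\}\le\varrho(X-1)+hX^\circ<\varrho X-hX^\circ\le\varrho X+hZ .$$

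The last expression is the value at $(s_*,e_*)$. Hence

$$\varrho X+hZ\le X'\le\varrho X+hZ+h\,\omega(\eta),$$

where $\omega$ is the modulus of continuity of $\zeta^\circ$ on $[0,L]$. As $\omega(\eta)\to0$ almost surely when $\eta\to0$, we conclude that $u(X'-u)$ converges in distribution to $\mathcal E-2\lambda+2\sqrt\lambda Z$, with $\mathcal E$ and $Z$ independent. This limit has a continuous distribution, and

$$P(\mathcal E>2\lambda-2\sqrt\lambda Z)=\bar\Phi(\sqrt\lambda)+E\big[e^{2\sqrt\lambda Z-2\lambda};Z<\sqrt\lambda\big]=2\bar\Phi(\sqrt\lambda).\qquad\square$$

Call a sequence of levels $u>0$ *admissible* if $\kappa|J|b^{-1}e^{-u^2/2}\to\tau$. The sequence $u_\alpha$ is admissible. If $u$ is admissible, then $u^2\sim2\ell$, and $u+o(1/u)$ is also admissible.

**Lemma 3.** *Under the conditions of Theorem 2, for every regular sequence and all admissible levels,*

$$P\Big(\sup_J|T|\le u,\ \sup_J|T'|\le u\Big)=e^{-\tau(2-\chi)}+o(1).$$

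**Proof.** *Step 1: a Gaussian pair.* Fix $L\ge1$. Let $x_0$ be the left endpoint of $J$, and write $x=x_0+bs$ with $0\le s\le|J|/b$. Put $m=\lfloor|J|/\{b(L+2)\}\rfloor$. For $1\le k\le m$, define cells, blocks and overlaps by

$$I_k=[(k-1)(L+2),\,k(L+2)),\qquad J_k=[(k-1)(L+2)+1,\,k(L+2)-1],$$

$$\rho_k=\rho\{x_0+b(k-1)(L+2)\}.$$

Let $\tilde\rho$ equal $\rho_k$ on $I_k$, $\rho_1$ to the left of the cells, and $\rho_m$ to their right. Then

$$dB'=\tilde\rho\,dB+(1-\tilde\rho^2)^{1/2}dB^\circ$$

defines a Brownian motion. Define $\zeta'$ from $B'$ as $\zeta$ was defined from $B$. Since $\rho$ is Lipschitz,

$$\operatorname{Cov}\{\zeta(s_1),\zeta'(s_2)\}=R^{-1}\int K(s_1-z)K(s_2-z)\tilde\rho(z)\,dz=\rho(x_0+bs_1)\,r(s_1-s_2)+O(Lb).$$

By Lemma 1(b), all covariances of $(T,T')$ are within $o(\log^{-2}n)$ of those of $(\zeta,\zeta')$, uniformly.

*Step 2: Gaussian approximation.* Merge consecutive psu's into groups, closing a group as soon as its total of $A_i+A_i'$ reaches $1/n$. Since $\sum_i(A_i+A_i')=4$, there are at most $4n+1$ groups. Their contributions to $(T,T')$ are independent and centered. By (A.1), these contributions are bounded by

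$$C(n/b)^{1/2}\{n^{-1}+\max_i(A_i+A_i')\}\le C(\delta+\delta').$$

Apply (R1) to the values of $(T,T')$ on the grid used in Lemma 1. By (C2) and Step 1, their probabilities of rectangles differ from those of $(\zeta,\zeta')$ by $o(1)$, uniformly.

The processes $T$ and $T'$ have Lipschitz constants at most $Cn^{1/2}b^{-3/2}\le Cn^2$. Restricting them to the grid therefore changes their suprema by at most $C/n$. On the $s$ scale the mesh is at most $n^{-2}$. By the Cauchy–Schwarz inequality, the corresponding change for $\zeta$ is at most

$$n^{-1}\Big(\int_0^{|J|/b}\dot\zeta^2\Big)^{1/2}=O_P(n^{-1/2}),$$

and the same bound holds for $\zeta'$. Thus, up to $o(1)$, the probability in the lemma lies between $P_L(u-n^{-1/4})$ and $P_L(u+n^{-1/4})$, where

$$P_L(u)=P\Big(\max_{[0,|J|/b]}|\zeta|\le u,\ \max_{[0,|J|/b]}|\zeta'|\le u\Big).$$

Both of these levels are admissible.

*Step 3: the Gaussian probability.* Let $u$ be admissible. The part of $[0,|J|/b]$ outside the blocks is covered by $m+1$ intervals of length $2$ and one of length $L+2$. By Lemma 2, deleting it changes $P_L(u)$ by at most

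$$2\{(m+1)p_2(u)+p_{L+2}(u)\}=4\tau/(L+2)+o(1).$$

On $J_k$, both processes depend only on Brownian increments in $I_k$, and $\zeta'=\rho_k\zeta+(1-\rho_k^2)^{1/2}\zeta^\circ$. Different blocks are therefore independent. By Lemma 2, the probability that $|\zeta|$ or $|\zeta'|$ exceeds $u$ on $J_k$ is

$$p_L(u)\{2-\psi_k+o(1)\},\qquad \psi_k=2\bar\Phi\Big(u\sqrt{(1-|\rho_k|)/2}\Big),$$

uniformly in $k$.

Because $u^2/2\sim\ell$, we have $\psi_k=2\bar\Phi(\sqrt{\ell(1-|\rho_k|)})+o(1)$ uniformly. Within a cell, $\sqrt{\ell(1-|\rho(x)|)}$ varies by at most $C(Lb\ell)^{1/2}\to0$. Hence $m^{-1}\sum_k\psi_k=\chi+o(1)$. Also $mp_L(u)\to\tau L/(L+2)$. Multiplying over blocks, the probability of no exceedance in any block is

$$\exp\Big\{-\frac{\tau L}{L+2}(2-\chi)\Big\}+o(1).$$

It follows that $\limsup|P_L(u)-e^{-\tau(2-\chi)}|\le8\tau/(L+2)$. The probability in the lemma does not depend on $L$, so Step 2 and the limit $L\to\infty$ complete the proof. □

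**Proof of Theorem 2.** Fix a regular sequence. By (A.2), (C2) and Lemma 1(b),

$$\sup_J|S|=\Big\{\sup_J|T|+o(\ell^{-1/2})\Big\}\{1+o_P(1/\ell)\},$$

and likewise for $S'$. Hence there are admissible levels $u_\pm=u_\alpha+o(1/u_\alpha)$ such that, with probability tending to one, $\sup_J|T|\le u_-$ implies $\sup_J|S|\le u_\alpha$, which in turn implies $\sup_J|T|\le u_+$. The same holds with primes. Lemma 3 and $e^{-\tau}=1-\alpha$ now give

$$P_M\Big(\sup_J|S|\le u_\alpha,\ \sup_J|S'|\le u_\alpha\Bigm|w,w'\Big)=(1-\alpha)^{2-\chi}+o(1).\tag{A.4}$$

Taking $w'=w$, for which $\chi=1$, proves (i).

For independent $w$ and $w'$, the design expectation of the left side of (A.4) is $E_M\Pi_\alpha^2$, by (M1) and Fubini's theorem. Bounded convergence gives

$$E_M\Pi_\alpha^2=E_D(1-\alpha)^{2-\chi}+o(1).$$

Subtracting $(E_M\Pi_\alpha)^2$ proves (ii).

For (iii), note that $y\mapsto2\bar\Phi(\sqrt y)$ and $y\mapsto e^{-y}$ are positive, bounded and decreasing to zero on $[0,\infty)$. Therefore $E_D\chi\to0$ and (7) are each equivalent to the statement that $\ell(1-|\rho(x)|)\to\infty$ in measure, for the product of the design distribution and Lebesgue measure on $J$.

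If (7) holds, then (i) and (ii) give (a), and (a) implies (b). If (b) holds, then $E_M(1-\alpha-\Pi_\alpha)^+\to0$. Together with $E_M\Pi_\alpha\to1-\alpha$, this gives $E_M|\Pi_\alpha-(1-\alpha)|\to0$, and so $V_M(\Pi_\alpha)\to0$. Since $(1-\alpha)^{-\chi}\ge1+\tau\chi$, (6) forces $E_D\chi\to0$. □

**Proof of Corollary 1.** When $a$ and $a'$ are nonzero,

$$1-\rho(x)^2=\min_\beta\frac{\sum_j(a_j-\beta a_j')^2f_j(x)}{\sum_ja_j^2f_j(x)} .$$

For every $x\in J$, this lies between $(c/G)(1-\rho_0^2)$ and $(G/c)(1-\rho_0^2)$. Now use $1-|\rho|\le1-\rho^2\le2(1-|\rho|)$ and the reformulation of (7) in the preceding proof. □

**Proof of Theorem 3.** Here probabilities refer to the design. Item 1 of (C3) gives $n/Q\le C$, and items 3 and 4 give

$$\hat Q/Q=1+O_P\{(d/n)^{1/2}\}=1+o_P(1).$$

With probability tending to one, $\max_jv_j\le2C/n$ and $\max_iA_i\le2d/n$. Thus $n\sum v_j^2\le2C$, $\delta^2\le4d^2/(nb)$ and $\gamma\le4db$. The first two requirements of (C2) follow from item 4.

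The functions $K_b*f_j$ are uniformly bounded and Lipschitz on $J$. Let

$$h(x)=Q^{-1}\sum_j(w_j-1)K_b*f_j(x).$$

By item 3, $Eh(x)^2$ and $E\dot h(x)^2$ are $O(d/n)$ for almost every $x$, uniformly. Since $\sup_Jh^2$ is at most a constant times $\int_J(h^2+\dot h^2)$, and

$$\Delta=(Q/\hat Q)h+(Q/\hat Q-1)K_b*f,$$

we obtain $\sup_J|\Delta|=O_P\{(d/n)^{1/2}\}$. As $db\ell\to0$, (C2) holds. It also follows that $\sum_jv_jf_j=f+o_P(1)$ uniformly on $J$.

By item 1, there is a constant $c_1>0$ such that, with probability tending to one, every unit with $w_j>0$ has $a_j\ge c_1v_j$ and $v_j\ge c_1/n$. Hence $H\ge c_1^3\sum_jv_jf_j$, and (C1) holds.

It remains to evaluate the overlap at a fixed $x\in J$. We have $a_j-(w_j-\theta)/Q=v_j(1-\hat Q/Q)$, so

$$H^\times(x)=nQ^{-2}\sum_j(w_j-\theta)(w_j'-\theta)f_j(x)+o_P(1).$$

Let $\Gamma$ be the covariance matrix of $w$. Its largest eigenvalue is at most $dQ/n$, and its trace is at most $CQ^2/n$. Therefore

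$$E\Big\{nQ^{-2}\sum_j(w_j-1)(w_j'-1)f_j(x)\Big\}^2\le G^2n^2Q^{-4}\sum_{j,k}\Gamma_{jk}^2\le CG^2d/Q\to0 .$$

When $\theta=0$, the additional terms that are linear in $w-1$ or $w'-1$ are $o_P(1)$ by item 3. Thus

$$H^\times(x)=(1-\theta)(n/Q)f(x)+o_P(1).$$

With probability tending to one, $H(x)$ and $H'(x)$ lie between two positive constants. So $\rho(x)\to0$ in probability when $\theta=1$. When $\theta=0$, this convergence holds if and only if $n/Q\to0$. Theorem 1 gives the pointwise assertions.

For $\theta=0$ we also have $\rho\ge0$, and item 1 gives

$$H(x)\ge(1+c)\frac n{\hat Q}\sum_jv_jf_j(x)=(1+c)\frac nQf(x)+o_P(1).$$

The same bound holds for $H'(x)$, so $\rho(x)\le(1+c)^{-1}+o_P(1)$. For either target, then, $E_Db^{1-|\rho(x)|}\to0$ at every $x\in J$. Dominated convergence yields (7). □
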